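# Anytime coding on the infinite bandwidth AWGN channel with noisy feedback: The exact reliability under a shared power budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under an expected power constraint, ideal feedback gives the Gaussian channel an infinite error exponent. This paper determines how much of that gain survives on the infinite bandwidth channel when the feedback link is Gaussian, is at least as noisy as the forward link, and draws on the same budget of expected power. Both terminals may code arbitrarily. At every rate $R$ between zero and the capacity $C$ (in nats), the best exponent is $2\sqrt C(\sqrt C-\sqrt R)$. This holds with block length, and also with delay in the anytime (delay-universal) sense, where Sahai's semi-orthogonal code with rare retransmission requests is optimal. The converse comes from an identity that splices two runs of an arbitrary scheme. The same identity determines the block exponent within a factor of $1.21$ when the links have arbitrary separate budgets. For equally noisy links, it shows that the least expected total energy for $k$ bits at a fixed error probability $\epsilon$, with common randomness allowed, is $(1-\epsilon)N_0(k\ln2+\frac32\ln k)+o(\ln k)$.

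## I. Introduction

Feedback does not raise the capacity of a memoryless channel, so the case for it rests largely on reliability. The best known example is the AWGN channel without a bandwidth constraint, where Schalkwijk and Kailath obtained a doubly exponential decay of the error probability [2]. Their feedback link is noiseless and free. A real receiver must spend energy to be heard, and is then heard through noise. Many schemes are known for noisy feedback, but the converses have lagged far behind. This paper gives a matching converse at all rates when the energy of both terminals is counted and the reverse link is no better than the forward one.

### A. Model and block-coding review

Alice sends to Bob through white noise of intensity $N_0/2$. Bob sends to Alice through independent white noise of intensity $N_0'/2$. Expanding in orthonormal waveforms and normalizing gives channel uses
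$$U_t=a_t+W_t,\qquad V_t=b_t+W'_t,$$
with iid standard Gaussian noises. Alice's input $a_t$ is any function of the data she holds and of $V_1^{t-1}$. Bob's input $b_t$ is any function of $U_1^{t-1}$. Private and common randomness are allowed. Infinite bandwidth means that a scheme may place any finite number of uses in a bounded interval of time.

The normalized energies are
$$\mathcal E_A=\tfrac12|a|^2,\qquad \mathcal E_B=\tfrac12|b|^2,\qquad \mathcal E=\mathcal E_A+\mathcal E_B,$$
and the physical energy is $N_0\mathcal E_A+N_0'\mathcal E_B$. Under the *shared budget*, the expected physical energy per unit time is at most $P$. Rates are in nats per second, and $C=P/N_0$. Until Section V we assume $N_0\le N_0'<\infty$, so the expectation of $\mathcal E$ is at most $C$ per unit time. Below, pulse energies are normalized energies.

A block code sends one of $M=\lceil e^{RT}\rceil$ equiprobable messages in time $T$. Let $E_{block}(R)$ be the best value of $\limsup_T -\frac1T\ln P_e$. With no reverse link, pulse position modulation (PPM) is optimal [3] and gives
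$$E_{orth}(R)=\begin{cases}C/2-R,&0\le R\le C/4,\\ (\sqrt C-\sqrt R)^2,&C/4\le R\le C.\end{cases}$$
Forney [4] showed that a decoder which may occasionally ask for a repeat over a noiseless link achieves
$$E_f(C,R)=2\sqrt C(\sqrt C-\sqrt R)=(C-R)+(\sqrt C-\sqrt R)^2. \tag{1}$$
Viterbi [5] showed that bounds of this kind are tight for orthogonal signals. He extended them to all signal sets under an optimality hypothesis.

### B. Non-block coding and noisy feedback

In the streaming problem, time is divided into slots of length $\tau$. Independent fair bits $B_i$ arrive one at the start of each slot, so $R=(\ln 2)/\tau$. At the end of slot $n$, Bob forms estimates $\hat B_i(n)$ of all the bits so far. A code has *anytime reliability* $E$ if, for some constant $\kappa$,
$$\Pr(\hat B_i(i+d)\ne B_i)\le \kappa e^{-d\tau E}\qquad\text{for all } i,d\ge1. \tag{2}$$
The budget applies to the upper limit of the expected power over the first $n$ slots. Let $E_{any}(R)$ be the supremum of the achievable $E$.

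Sahai [1] achieved $E_{orth}(R)$ in this sense with an explicit semi-orthogonal code and no feedback. He adapted Pinsker's argument [6] to obtain a high-rate converse under a hard power constraint. Noiseless feedback can make the delay exponent much larger than the block exponent [7], so a block converse does not settle the streaming problem.

Kim, Lapidoth and Weissman [8] studied coded Gaussian feedback under expected power constraints. They showed that the two-message exponent is finite and bounded it from both sides. Further achievable exponents with noisy feedback appear in [9]–[12], and uncoded feedback is treated in [13], [14]. To our knowledge, these works do not determine the exponent with coded noisy feedback at any positive rate below capacity.

Sections II–IV prove that, under the shared budget with $N_0\le N_0'<\infty$,
$$E_{any}(R)=E_{block}(R)=E_f(C,R)\qquad\text{for all }0<R<C. \tag{3}$$
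Thus a vanishing share of the power, spent on feedback, turns the quadratic behavior of $E_{orth}$ near capacity into a linear one. No larger share and no more elaborate dialogue improves the exponent further.

The codes combine known ideas: the tree code of [1], erasure decoding [4], and rare high-energy retransmissions as in [8]. The main contribution is the converse.

## II. The semi-orthogonal code with requests

### A. Motivation: a block code with an echo and an alarm

A pulse of energy $H$ has amplitude $\sqrt{2H}$. If it is detected by a threshold at half that amplitude, its presence or absence is misread with probability at most $e^{-H/4}$. Silence costs nothing, so a rare message can be both cheap and very reliable.

For later use we give the two links normalized powers $C_A>R$ and $C_B\ge0$. Put $A=\sqrt{2C_A}$, $A'=\sqrt{2C_B}$ and $r=\sqrt{2R}$. Fix $0<\varepsilon<(A-r)/2$ and a large constant $\Gamma$. A PPM position *stands out at level $A$* if its output is at least $(A-\varepsilon)\sqrt T$ and all the other outputs are at most $(r+\varepsilon)\sqrt T$.

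1. Alice sends her message $m$ by PPM with amplitude $A\sqrt T$.
2. If some $m'$ stands out at level $A$, Bob echoes it by PPM with amplitude $A'\sqrt T$. Otherwise he sends an alarm pulse of energy $\Gamma T$.
3. If Alice detects the alarm, or if $m$ does not stand out at level $A'$ in the echo, she resends $m$ by PPM with energy $\Gamma T$.
4. Bob outputs a position detected in this last signal if there is one, and $m'$ otherwise.

The pulses of energy $\Gamma T$ are sent with exponentially small probability, so their expected cost vanishes. The probability that any of their positions is misread is at most $(M+1)e^{-\Gamma T/4}$, which is negligible for large $\Gamma$.

Any other error requires a wrong $m'$ to stand out at Bob, and then $m$ to stand out in the echo of $m'$. Apply Gaussian tail bounds to the four outputs involved and take a union bound over $m'$. As $\varepsilon\to0$, the exponent tends to
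$$\tfrac12\left[A^2+(A-r)^2+A'^2+(A'-r)_+^2-r^2\right]
=E_f(C_A,R)+C_B+(\sqrt{C_B}-\sqrt R)_+^2. \tag{4}$$
Taking $C_B=0$ and $C_A\uparrow C$ gives $E_{block}(R)\ge E_f(C,R)$.

### B. Repeated pulse position modulation with requests

Fix $\mathcal E_0\in(\ln2,C\tau)$. Now put $A=\sqrt{2\mathcal E_0}$ and $r=\sqrt{2\ln2}$. Choose $0<\varepsilon<A-r$ small enough that
$$\alpha=\tfrac12\left[(A-\varepsilon)^2+(A-r-\varepsilon)^2-r^2\right]>0,$$
and put $\Gamma=4(\alpha+\ln2)$.

As in [1], slot $n$ has one position for each string $s\in\{0,1\}^n$, and Alice sends amplitude $A$ in position $B_1^n$. Let $U(s)$ be the output in position $s$. At time $n$, bit $i$ has *depth* $n-i+1$. Two strings *split at depth $d$* if the first bit in which they differ has depth $d$. Define
$$\Sigma_d(s)=\sum_{j=n-d+1}^n U(s_1^j).$$

**Lemma 2.1.** Fix $B=B_1^n$. If $s$ splits from $B$ at depth $d$, then $\Sigma_d(s)\sim\mathcal N(0,d)$ and $\Sigma_d(B)\sim\mathcal N(Ad,d)$, independently.

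*Proof:* The two strings occupy different positions in each of the last $d$ slots. This is the semi-orthogonality of [1]. ∎

A string $s$ *passes at depth $d$* if $\Sigma_d(s)\ge(A-\varepsilon)d$ and every $s'$ that splits from $s$ at depth $d$ has $\Sigma_d(s')\le(r+\varepsilon)d$. Let $D(s)$ be the largest depth at which $s$ fails, or $0$ if there is none. For a constant $d_0$, each slot ends as follows.

1. Bob picks $\hat s$ to minimize $D(s)$, and sets $D=D(\hat s)$.
2. If $D\ge d_0$, he sends a request pulse of energy $\Gamma D$ in reverse position $D$.
3. For each $d\in[d_0,n]$ in whose position she detects a request, Alice sends her last $d$ bits by $2^d$-ary PPM with energy $\Gamma d$. Each $d$ has its own positions.
4. Bob outputs $\hat s$. If he made a request, he first replaces its last $D$ bits by the label of the largest output among the positions for $D$.

Requests and answers are forgotten when the slot ends. A misread request therefore has no later effect.

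## III. Analysis of achievable $P_e$ with delay

### A. The cost of the requests

Fewer than $2^d=e^{r^2d/2}$ strings split from $B$ at depth $d$. By Lemma 2.1, $B$ fails at depth $d$ with probability at most $2e^{-\varepsilon^2d/2}$. Since $D\le D(B)$,
$$\Pr(D\ge d)\le \frac{2e^{-\varepsilon^2d/2}}{1-e^{-\varepsilon^2/2}}.$$
In one slot, the expected physical energy of the requests and answers is at most
$$\sum_{d\ge d_0}\Gamma d\left[(N_0+N_0')\Pr(D\ge d)+N_0e^{-\Gamma d/4}\right].$$
This tends to zero as $d_0\to\infty$, uniformly in $n$. Choose $d_0$ to make it less than $N_0(C\tau-\mathcal E_0)$.

### B. The errors that remain

Suppose the output bit at depth $d\ge d_0$ is wrong. There are two cases.

If $\hat s$ splits from $B$ at a depth $d'>D$, then $d'\ge d$ and $\hat s$ passes at depth $d'$. Hence $\Sigma_{d'}(\hat s)\ge(A-\varepsilon)d'$ and $\Sigma_{d'}(B)\le(r+\varepsilon)d'$. By Lemma 2.1 and the union bound, this has probability at most $e^{-\alpha d'}$.

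Otherwise $\hat s$ is correct at all depths greater than $D$. Then $D\ge d$, and the request or its answer was misread. Given $D=d'$, this has probability at most $e^{-\Gamma d'/4}+2^{d'}e^{-\Gamma d'/2}\le2e^{-\alpha d'}$.

The error probability at depth $d$ is therefore at most $3\sum_{d'\ge d}e^{-\alpha d'}$. Depths below $d_0$ are absorbed into $\kappa$. As $\varepsilon\to0$ and $\mathcal E_0\to C\tau$, we have $\alpha\to\tau E_f(C,R)$.

**Theorem 3.1.** For $0<R<C$ and any finite $N_0'$, the semi-orthogonal code with requests achieves every anytime reliability below $E_f(C,R)$. It meets the shared budget in expectation in every slot and for every data sequence.

## IV. Upper bound on the error exponent with delay

The converse in [1] runs the code over an attenuated channel. That step is unavailable here, because the terminals could notice the attenuation and respond with enormous energy at almost no expected cost. We instead leave the system undisturbed and attenuate only what an outside observer sees. We then take two runs that this observer confuses, and join Alice's half of one to Bob's half of the other. Each terminal sees an ordinary run, yet the two disagree about the message.

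### A. Splicing two runs

Fix a scheme with $M$ equiprobable messages and finitely many channel uses. A *run* is a pair $(m,z)$, where $z=(u,v)$ lists the outputs of both links. It determines the inputs
$$x(m,z)=(a(m,v),\,b(u)),$$
the noise $w=z-x$, and the energy $\mathcal E=|x|^2/2$. Its density is $\varphi(w)/M$, where $\varphi$ is the standard Gaussian density. For a randomized scheme, hold all the seeds fixed in the constructions below and include their law in every integral.

Each input is chosen before its noise is drawn. Hence, for every real $s$,
$$\mathbb E\exp(s\langle x,w\rangle-s^2\mathcal E)=1, \tag{5}$$
and the same holds for each link alone. In particular, for $H,t>0$,
$$\Pr(\mathcal E\le H,\ \langle x,w\rangle>t)\le e^{-t^2/(4H)}. \tag{6}$$

Fix $\rho\in[0,1)$ and put $\eta=1-\rho$. The observer sees $y=\rho x+w$. Given $y$ and a message $m$, the equation
$$z_m=y+\eta\,x(m,z_m)$$
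determines a run $z_m=(u_m,v_m)$, one channel use at a time. Let $x_m=(a_m,b_m)$, $w_m=y-\rho x_m$ and $\mathcal E_m$ be its inputs, noise and energy.

The coordinates of $x_m$ at time $t$ depend only on the coordinates of $y$ before $t$. Adding such a strictly causal function to $y$ is a bijection, and it preserves volume by Fubini's theorem. So the joint density of $(m,y)$ is
$$p_m(y)=\frac{\varphi(w_m)}M=\frac{\varphi(y)}M\exp\left(\rho\langle x_m,w_m\rangle+\rho^2\mathcal E_m\right). \tag{7}$$

Suppose Bob produces a list $\mathcal L(u)$ of at most $\Lambda$ messages. Let $G$ be any set of runs on which the list contains the message. Call $m$ *good at $y$* if $(m,z_m)\in G$, and call $p_m(y)$ its *weight*. The total good weight integrates to $\Pr(G)$.

The *splice* of $m$ with $m'$ is the run $(m,(u_{m'},v_m))$.

**Lemma 4.1.** Let $F$ be any set of runs. Let $\mathcal P(y)$ consist of the ordered pairs $(m,m')$ of good messages for which both splices, $m$ with $m'$ and $m'$ with $m$, lie in $F$. Then
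$$\Lambda\Pr(F)\ \ge\ \int\sum_{(m,m')\in\mathcal P(y)}\sqrt{p_mp_{m'}}\;e^{-\eta|x_m-x_{m'}|^2/2}\,dy. \tag{8}$$

*Proof:* Since the list has at most $\Lambda$ entries,
$$\Lambda\Pr(F)\ge\frac1M\sum_{m,m'}\int 1_F(m,z)\,1\{m'\in\mathcal L(u)\}\,\varphi(z-x(m,z))\,dz .$$
In the term $(m,m')$, substitute
$$z=(u_{m'},v_m)=y+\eta(a_{m'},b_m).$$
This is again a volume-preserving bijection. The list indicator equals one whenever $m'$ is good.

In the splice, Alice holds $m$ and hears $v_m$, so she sends $a_m$. Bob hears $u_{m'}$, so he sends $b_{m'}$. The noise is therefore $w_{mm'}=(u_{m'}-a_m,\ v_m-b_{m'})$.

Write $w^U$ for the forward part of a noise vector, and put $\Delta=a_{m'}-a_m$. Then
$$w^U_{mm'}=w^U_m+\eta\Delta,\qquad w^U_{m'm}=w^U_{m'}-\eta\Delta,\qquad w^U_m-w^U_{m'}=\rho\Delta .$$
Because $\rho+\eta=1$,
$$|w^U_{mm'}|^2+|w^U_{m'm}|^2=|w^U_m|^2+|w^U_{m'}|^2+2\eta|\Delta|^2 .$$
The reverse link satisfies the same identity with $\Delta=b_{m'}-b_m$. Hence
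$$\varphi(w_{mm'})\,\varphi(w_{m'm})=\varphi(w_m)\,\varphi(w_{m'})\,e^{-\eta|x_m-x_{m'}|^2}. \tag{9}$$
Restrict the sum to $\mathcal P(y)$, which is symmetric, and apply the arithmetic-geometric mean inequality to the terms $(m,m')$ and $(m',m)$. ∎

Identity (9) is in the spirit of the cut-and-paste lemma of communication complexity [16]. Here it is the received signals that are exchanged. The next step is Plotkin's averaging argument.

**Lemma 4.2.** Let a set of messages with total weight $p$ be divided into classes, each of weight at most $\theta p$, where $\theta<1$. Suppose all of them satisfy $\frac12|x_m-x^\circ|^2\le H$ for some vector $x^\circ$. Then, summing over ordered pairs in different classes,
$$\sum\sqrt{p_mp_{m'}}\;e^{-\eta|x_m-x_{m'}|^2/2}\ \ge\ p\,(1-\theta)\,e^{-2\eta H/(1-\theta)}.$$

*Proof:* We have $\sqrt{p_mp_{m'}}\ge p_mp_{m'}/p$. Draw $m$ and $m'$ independently with probabilities $p_m/p$. They lie in different classes with probability at least $1-\theta$. Also
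$$\mathbb E\tfrac12|x_m-x_{m'}|^2=\mathbb E|x_m-\mathbb Ex_m|^2\le2H.$$
Apply Jensen's inequality conditionally on the classes being different. ∎

### B. Block codes

Consider block codes with $\mathbb E\mathcal E\le CT$. We may assume $P_e\to0$. Fix $\beta>C$ and $\rho$ such that $3\delta:=R-\rho^2\beta>0$. Let $G$ be the set of correctly decoded runs with $\mathcal E\le\beta T$ and $\langle x,w\rangle\le\delta T$. By Markov's inequality and (6), $\Pr(G)\ge1-C/\beta-o(1)$.

Put $\theta=e^{-\delta T}$. By (7), each good message has weight at most $\theta^2\varphi(y)$. Discard the $y$ whose total good weight is below $\theta\varphi(y)$, at a loss of at most $\theta$. At every remaining $y$, Lemma 4.2 applies with singleton classes, $x^\circ=0$ and $H=\beta T$.

A splice of two distinct good messages is a decoding error. Lemma 4.1 with $\Lambda=1$ therefore gives
$$P_e\ge(\Pr(G)-\theta)(1-\theta)\exp\left(-\frac{2(1-\rho)\beta T}{1-\theta}\right).$$
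Letting $\beta\to C$ and $\rho\to\sqrt{R/C}$ proves the following.

**Theorem 4.1.** For $0<R<C$, no sequence of two-way block codes with $\mathbb E\mathcal E\le CT$ has an exponent above $E_f(C,R)$.

The proof counts only runs in which Bob outputs a wrong message. So on this channel, Forney's exponent is also optimal for undetected errors, over all codes whose erasure probability vanishes.

### C. Anytime codes

Two confused streams may split late, leaving only a short delay. However, they then send identical signals until they split, so the splice is charged only for the remaining time. The following steps make this precise.

Suppose (2) holds with $\alpha=\tau E>0$. At time $n$, the probability of an error among the first $i$ bits is then at most $\kappa'e^{-\alpha(n-i)}$. Fix $\beta>C\tau$ and $\rho$ such that $4\delta:=\ln2-\rho^2\beta>0$. Fix $0<\varepsilon<\delta/3$. Below, $c$ denotes positive constants independent of $n$.

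1. **Find a time preceded by no burst of energy.** Let $\mathcal E(n)$ be the energy in the first $n$ slots. Call $n$ *light* if
$$\mathcal E(n)-\mathcal E(i)\le\beta(n-i)\quad\text{for all }0\le i\le n.$$
Take $\beta'\in(C\tau,\beta)$. For large $N$, Markov's inequality gives $\Pr(\mathcal E(N)\le\beta'N)\ge c$. On this event, a maximizer of $\beta n-\mathcal E(n)$ over $0\le n\le N$ is light and is at least $(1-\beta'/\beta)N$. Hence there are arbitrarily large deterministic $n$ that are light with probability at least $c/n$. Fix one, and regard $B_1^n$ as the message.

2. **Choose the good runs.** Put $h=\lceil\varepsilon n\rceil$. Bob's list consists of the $2^h$ strings that agree with his estimate in the first $n-h$ bits. Let $G$ be the set of runs in which $n$ is light, $\langle x,w\rangle\le\delta n$, and the list contains the message. By (6) and (2), $\Pr(G)\ge c/n$ for large $n$. By (7), each good message has weight at most $e^{-3\delta n}\varphi(y)$.

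3. **Locate the observer's confusion.** For a prefix $s$, let $p(s)$ be the total weight of the good messages that extend it. Put $J=\lceil(1-\delta)n/h\rceil$. This is bounded in $n$, and $Jh\le n-h$ for large $n$.

   A prefix of length $Jh$ has at most $2^{\delta n}$ extensions, so its weight is at most $e^{-2\delta n}\varphi(y)$. Discard the $y$ with $p(\emptyset)<e^{-\delta n}\varphi(y)$, at a loss of at most $e^{-\delta n}$. Every remaining good message $m$ has an index $0\le j<J$ with
$$p(m_1^{(j+1)h})\le\theta^2\,p(m_1^{jh}),\qquad \theta=e^{-\delta n/(2J)}. \tag{10}$$
For some fixed $j$, the messages satisfying (10) have integrated weight at least $c/n$. Keep only these.

4. **Form groups.** Group the kept messages by their prefix $s$ of length $jh$. Discard any group whose weight is below $\theta p(s)$, at a total loss of at most $\theta$. Divide each remaining group into classes according to the next $h$ bits. By (10), each class has at most a fraction $\theta$ of its group's weight.

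5. **Bound the distances.** Messages in one group share $y$ and their first $jh$ bits. By causality, their inputs on both links agree throughout the first $jh$ slots. Let $x^\circ$ be this common part followed by zeros. Since $n$ is light, Lemma 4.2 applies with $H=\beta d$, where $d=n-jh\ge\delta n$.

6. **Splice.** If two messages in a group belong to different classes, both of their splices make an error among the first $(j+1)h$ bits. Lemmas 4.1 and 4.2 give
$$2^h\,\kappa'e^{-\alpha(d-h)}\ \ge\ \frac cn\exp\left(-\frac{2(1-\rho)\beta d}{1-\theta}\right).$$

Take logarithms, divide by $d$, and let $n\to\infty$. This yields
$$\alpha\le2(1-\rho)\beta+(\alpha+\ln2)\,\varepsilon/\delta.$$
Now let $\varepsilon\to0$, and then $\beta\to C\tau$ and $\rho\to\sqrt{R/C}$. We obtain $E\le E_f(C,R)$. Together with Theorems 3.1 and 4.1 and Section II-A, this proves (3).

**Theorem 4.2.** Under the shared budget of expected power, with $N_0\le N_0'<\infty$ and $0<R<C$,
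$$E_{any}(R)=E_{block}(R)=2\sqrt C\,(\sqrt C-\sqrt R).$$

## V. Interpretations and extensions

### A. Separate budgets and better feedback links

Now drop the assumption on $N_0'$. Impose $\mathbb E\mathcal E_A\le C_AT$ and $\mathbb E\mathcal E_B\le C_BT$ separately.

**Theorem 5.1.** For $0<R<C_A$ and $C_B>0$, the best block exponent is at least (4) and at most $E_f(C_A+C_B,R)$. The ratio of these bounds is at most $(1+\sqrt2)/2<1.21$.

*Proof:* The bounds come from Section II-A and Theorem 4.1. Scale to $R=1$ and put $s^2=C_A+C_B$. The upper bound is $2s(s-1)$. With the convex function $\psi(t)=(\sqrt t-1)_+^2$, the lower bound is
$$s^2-1+\psi(C_A)+\psi(C_B)\ge s^2-1+2\psi(s^2/2).$$
For $s\le\sqrt2$ the ratio is at most $2s/(s+1)<1.18$. For $s\ge\sqrt2$ it is at most $2s(s-1)/(\sqrt2s-1)^2$. This has maximum $(1+\sqrt2)/2$, at $s=1+1/\sqrt2$. ∎

For block codes, the condition $N_0'\ge N_0$ in Theorem 4.2 is sharp. If $N_0'<N_0$, let $C_A\downarrow R$ and spend the rest of the shared budget on the echo. Then (4) is at least $(C-R)N_0/N_0'$ in the limit, which exceeds $E_f(C,R)$ near capacity.

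For a fixed number of messages, the exponent under separate budgets is exactly
$$\frac{2M}{M-1}(C_A+C_B), \tag{11}$$
even at finite bandwidth. For the converse, take $\rho=0$ in Lemma 4.1 and let $G$ be correct decoding. Then $p_m=\varphi/M$. A uniformly chosen pair of distinct messages is good with probability at least $1-2P_e$, and the mean of $\frac12|x_m-x_{m'}|^2$ is at most $\frac{2M}{M-1}\mathbb E\mathcal E$. For $P_e<1/2$, Jensen's inequality gives
$$P_e\ge(M-1)(1-2P_e)\exp\left(-\frac{2M}{M-1}\cdot\frac{\mathbb E\mathcal E}{1-2P_e}\right).$$
For achievability, use simplex signals in steps 1 and 2 of Section II-A. Let a message stand out if the output is within $\varepsilon\sqrt T$ of its signal. This needs only $O(M)$ channel uses. The achievability of (11) is due to [8] for $M=2$; see [9] for general $M$.

### B. The minimum energy for $k$ bits

Polyanskiy, Poor and Verdú [15] showed that, without feedback, fixed-energy codes with a small fixed error probability exceed the Shannon limit $kN_0\ln2$ by a term of order $\sqrt k$. They also showed that ideal feedback removes the excess entirely. Lemma 4.1 is sharp enough to give the answer when feedback is noisy and paid for.

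Let $N_0'=N_0$. Let $\mathcal E^*(k,\epsilon)$ be the infimum of $\mathbb E\mathcal E$ over schemes for $M=2^k$ messages with $P_e\le\epsilon$. Put
$$K=k\ln2,\qquad \Theta=\ln\max(K,1/\epsilon).$$

**Theorem 5.2.** Fix $\nu\ge1$. As $k\to\infty$, uniformly over $k^{-\nu}\le\epsilon<1$,
$$\mathcal E^*(k,\epsilon)=(1-\epsilon)\left(K+\Theta+\tfrac12\ln K\right)+o(\ln K).$$

For fixed $\epsilon$, the logarithmic term is $\frac32(1-\epsilon)\ln k$. The term $\frac12\ln K$ is the cost of telling Alice at which of about $\sqrt K$ plausible moments she should stop.

*Proof of achievability:* It suffices to achieve error $e^{-\Theta}$ with expected energy $K+\Theta+\frac12\ln K+o(\ln K)$. A common coin then runs this scheme with probability $(1-\epsilon)/(1-e^{-\Theta})$ and keeps both terminals silent otherwise.

We adapt the sequential test of [15] to a noisy stop signal. In each step until she stops, Alice sends a unit-energy PPM pulse, for at most $\lceil 2K\rceil$ steps. Bob accumulates a log-likelihood ratio for each position. It is a Gaussian walk with step variance $2$, and with drift $+1$ while the pulse is present and $-1$ otherwise. Put $L=K+\Theta+\ln4$. The steps $i$ with $|i-K|\le\sqrt K\ln K$ are *checkpoints*.

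There are two kinds of control pulse. A *loud* pulse has energy $H=\lceil4(\nu+2)\ln K\rceil$ and is detected at half amplitude. A *quiet* pulse has energy $q=\frac12\ln K+(\ln K)^{3/4}$ and is detected when its log-likelihood ratio exceeds $\frac12\ln K+2\ln\ln K$.

1. At the first checkpoint where some walk is at least $L$, Bob decides on that position and sends a quiet stop pulse.
2. If that walk rises over the next $H$ steps, he sends a loud stop pulse. Alice stops when she detects either kind.
3. If Bob is undecided after the last checkpoint, he sends a loud request. Alice reports by loud PPM the step at which she stopped. Bob discards his later observations, and they resume from that step in a second pass, using only a loud stop pulse.

A *quiet error* is a miss of the quiet pulse or a false detection at some checkpoint. It has probability $o(1)$, by Chebyshev's inequality for the miss and Markov's inequality for the false detections.

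Let $I$ be the first checkpoint at which the reverse noise alone would trigger the quiet detector, with $I=\infty$ if there is none. Define *reference walks* using first-pass noise through step $I$ and second-pass noise afterwards, with the true pulse always present. Their steps are iid because $I$ is independent of the forward noise. Let $\sigma$ be the first time the true reference walk reaches $L$. Wald's identity and Lorden's bound on the mean overshoot [17] give $\mathbb E\sigma\le L+3$.

A *mishap* is any of the following events.

- A wrong position reaches $L$, in its first-pass walk or its reference walk.
- One of the $O(K)$ loud positions is misread.
- The first-pass noise of the true walk, summed over some $H$ consecutive steps, has magnitude at least $H$.
- The time $\sigma$ is not a checkpoint.

The first has probability at most $2Me^{-L}=e^{-\Theta}/2$, by the maximal inequality for likelihood ratios. Gaussian tails bound the others by $O(K)(e^{-H/4}+e^{-c\ln^2K})=o(e^{-\Theta})$. The energy is always $O(K)$, so mishaps contribute $O(1)$ to its mean.

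Suppose there is no mishap. If $\sigma\le I$, Bob decides correctly at $\sigma$. Alice stops then, or by step $\sigma+H$ if she misses the quiet pulse. If $\sigma>I$, Bob either decides correctly in the first pass anyway, or does so at step $\sigma$ of the second. In every case the energy is at most $\sigma+q$, plus $O(H)$ if a quiet error occurred. Its mean is at most $L+q+o(\ln K)$. ∎

*Proof of the converse:* We may assume $\mathbb E\mathcal E\le(1-\epsilon)K+O(\ln K)$. The idea is to apply Lemma 4.1 for nearly $\sqrt K$ values of $\rho$ that produce disjoint error events.

**1. Accounting for the energy.** Define
$$S_A=\langle a,u\rangle-\mathcal E_A,\qquad S_B=\langle b,v\rangle-\mathcal E_B,\qquad S=S_A+S_B=\langle x,w\rangle+\mathcal E .$$
A run has density $e^S\varphi(z)/M$, and $\mathbb ES=\mathbb E\mathcal E$. Let $\mathcal C$ be the event of correct decoding.

For each message, $\varphi$, $e^{S_A}\varphi$ and $e^{S_B}\varphi$ are probability densities in $z$. The first and third do not depend on the message. Therefore each of
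$$\mathbb Ee^{-S},\qquad \mathbb Ee^{-S_B},\qquad \mathbb E[e^{K-S};\mathcal C],\qquad \mathbb E[e^{K-S_A};\mathcal C] \tag{12}$$
is at most one. Using $\max(-t,0)\le e^{-t}$, we get
$$\mathbb E\mathcal E\ge(1-\epsilon)K+\mathbb E[(S-K)_+;\mathcal C]+\mathbb E[S_+;\mathcal C^c]-2. \tag{13}$$
It follows that
$$\epsilon_*:=\Pr(\mathcal C^c,\ S\ge K/2)\le\min\{\epsilon,\ O(K^{-1}\ln K)\}=O(e^{-\Theta}\ln K). \tag{14}$$

**2. The good runs.** Put $\lambda=\ln^2K$ and $\omega=\Theta+\frac12\ln K-6\ln\lambda$. Let $G$ consist of the correct runs with $S\le K+\omega$ that also satisfy
$$S_A\ge K-\lambda,\qquad S_B\ge-\lambda,\qquad |S_\ell-\mathcal E_\ell|\le\mathcal E_\ell/\sqrt K+\lambda\sqrt K\quad(\ell=A,B).$$
By (12), and by (5) with $s=\pm K^{-1/2}$, these extra conditions remove probability at most $6e^{-\lambda}$. For large $K$, on $G$,
$$|S_A-K|,\ |S_B|\le2\lambda,\qquad |\mathcal E_A-K|,\ \mathcal E_B\le2\lambda\sqrt K. \tag{15}$$
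We claim that $\Pr(G)<1/\lambda$. Given the claim, (13) yields
$$\mathbb E\mathcal E\ge(1-\epsilon)K+(1-\epsilon-2/\lambda)\,\omega-2,$$
as required. Suppose instead that $\Pr(G)\ge1/\lambda$.

**3. One value of $\rho$.** Take $\eta=j\lambda^2/K$ for an integer $1\le j\le\sqrt K/\lambda^3$. By (15), a good message has $\eta\mathcal E_m=\eta K+O(1)$. By (7),
$$\ln(p_m/\varphi)=-K+\rho S-\rho\eta\mathcal E_m\le\omega-2\eta K+O(1)\le-\lambda^2. \tag{16}$$
Put $\xi=\eta\langle x_m,x_{m'}\rangle$. For good pairs, $|\xi|\le\sqrt K$. By the first inequality in (16), the summand in (8) is at least
$$c\,e^{-\omega}\,e^{\xi}\,p_mp_{m'}/\varphi \tag{17}$$
for an absolute constant $c>0$.

Let $Q$ be the probability measure proportional to $(p_mp_{m'}/\varphi)\,dy$ on good pairs, including $m=m'$. By Cauchy–Schwarz, its normalizing constant is at least $\Pr(G)^2\ge\lambda^{-2}$. It has three properties.

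- $Q(m=m')\le\lambda^2e^{-\lambda^2}$, by (16).
- $\mathbb E_Q\xi\ge0$, because $m$ and $m'$ are iid given $y$.
- $\mathbb E_Qe^\xi\le e^\omega\lambda^2/c\le e^\lambda$, by (17) and Lemma 4.1 with $F$ the set of all runs.

The last two give $\mathbb E_Q|\xi|\le2\mathbb E_Q\xi_+\le2\ln(1+e^\lambda)$. So the event
$$\Omega=\{m\ne m',\ |\xi|\le\lambda^2/2\}$$
has $Q(\Omega)=1-o(1)$. Moreover,
$$\mathbb E_Q[\xi;\Omega]\ge-\mathbb E_Q[\xi_+;\Omega^c]\ge-\sqrt K\left(\lambda^2e^{-\lambda^2}+e^{\lambda-\lambda^2/2}\right)=-o(1).$$
Since $e^\xi\ge1+\xi$, we conclude that $\mathbb E_Q[e^\xi;\Omega]\ge1/2$ for large $K$, uniformly in $j$.

**4. Different values give different errors.** In the splice of $m$ with $m'$, the statistic $S$ equals
$$S_A(m)+S_B(m')-2\eta\left(\mathcal E_A(m)+\mathcal E_B(m')\right)+\xi ,$$
where the arguments indicate the runs $z_m$ and $z_{m'}$. By (15), this is $K-2j\lambda^2+\xi+O(\lambda)$. So on $\Omega$, both splices lie in
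$$F_j=\mathcal C^c\cap\{|S-K+2j\lambda^2|<\lambda^2\}.$$
Lemma 4.1 and (17) give $\Pr(F_j)\ge ce^{-\omega}/(2\lambda^2)$.

The events $F_j$ are disjoint, and each is contained in the event in (14). Summing over $j$ gives
$$\epsilon_*\ge c'\sqrt K\,e^{-\omega}\lambda^{-5}=c'e^{-\Theta}\ln^2K .$$
This contradicts (14) for large $K$, and proves the claim. ∎

## VI. Conclusions and open problems

When the reverse link is at least as noisy as the forward link and both share one budget of expected power, the infinite bandwidth AWGN channel has block and anytime reliability $2\sqrt C(\sqrt C-\sqrt R)$ at all rates $0<R<C$. The semi-orthogonal code remains optimal once rare requests are added to it. The splicing identity behind the converse also gives the logarithmic term in the minimum energy for equally noisy links.

The results concern expected power, and the streaming code uses rare bursts of unbounded size. A hard limit in every slot is a different problem. The converse with delay uses delay universality to keep Bob's list short, so it does not cover codes built for a single deadline. For separate budgets at positive rates, the gap in Theorem 5.1 remains. Finally, (9) is a Gaussian identity, and it is open whether it has a counterpart for general channels with a zero-cost input.
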